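# Exact Convergence Orders of an Interior-Point Method under an Error Bound and a Hölder Continuous Jacobian

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tseng showed that a primal-dual predictor-corrector method for monotone complementarity problems converges quadratically at nonisolated solutions. He assumed a local error bound, a Lipschitz Jacobian, and bounded, recentered iterates whose cluster points are strictly complementary solutions. We keep the other hypotheses and determine the worst-case order when the Jacobian is only $\alpha$-Hölder continuous, $0<\alpha<1$. The order is $\max\{1,p\}$, where $p=4\alpha/(1+\alpha)$ for convex programs, $p=2\alpha/(1+\alpha)+\max\{\alpha,1/2\}$ for mappings monotone on $\Re^n$, and $p=\alpha(1+\alpha)$ for mappings monotone on the orthant. Superlinear convergence is therefore guaranteed exactly when $\alpha>1/3$ in the first two cases, and exactly when $\alpha>(\sqrt5-1)/2$ in the third. The extremal examples have two or three variables.

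**Keywords:** Error bound, interior-point method, nonisolated solutions, Hölder continuity, order of convergence, lower bound.

## 1 Introduction

Let $F:\Re^n_+\to\Re^n$ be monotone and continuously differentiable up to the boundary. The complementarity problem (CP) asks for a pair $(x,y)$ with

$$x\ge0,\qquad y\ge0,\qquad x^Ty=0,\qquad y=F(x).\tag{1}$$

We write $X^*$ for the set of $x$-parts of solutions and assume $X^*\ne\emptyset$. The leading example is the optimality system of the convex program $\min\{f_0(\xi):\xi\ge0,\ f_i(\xi)\le0,\ i=1,\dots,m\}$, where

$$x=(\xi,\pi),\qquad F(x)=\Big(\nabla f_0(\xi)+\sum_{i=1}^m\pi_i\nabla f_i(\xi),\ -f_1(\xi),\dots,-f_m(\xi)\Big).\tag{2}$$

For affine $F$, predictor-corrector methods of Mizuno-Todd-Ye type [6] converge quadratically when a strictly complementary solution exists [13], and this condition cannot be dropped [7]. Early results for nonlinear $F$ required uniqueness or constant-rank conditions [8, 11]. Tseng [10, Prop. 1] replaced these by the error bound

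$$\operatorname{dist}(x,X^*)\le\kappa\|\min\{x,F(x)\}\|\quad\text{for all }x\ge0\text{ with }\|\min\{x,F(x)\}\|\text{ small},\tag{3}$$

and proved quadratic convergence for Lipschitz $F'$. Error bounds have since become a standard hypothesis for Newton-type methods at nonisolated solutions [5, 9, 12].

We ask how much smoothness Tseng's theorem needs. At an isolated strictly complementary solution, an $\alpha$-Hölder Jacobian gives order $1+\alpha$ for every $\alpha>0$. At a nonisolated solution, the Newton matrix is only as large as the barrier parameter $\mu$ along the solution set, so linearization errors are magnified by $1/\mu$. The outcome depends on the structure of $F$. For $0<\alpha\le1$ put

$$\gamma=\frac{2\alpha}{1+\alpha},\qquad \nu=\max\{\alpha,1/2\}.$$

We consider three classes of mappings, each required to satisfy (3).

| Class | Assumption | Exponent | Exponent exceeds 1 iff |
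|---|---|---|---|
| A | $F$ monotone and $F'$ locally $\alpha$-Hölder on $\Re^n_+$ | $p_A=\alpha(1+\alpha)$ | $\alpha>(\sqrt5-1)/2$ |
| B | $F$ monotone and $F'$ locally $\alpha$-Hölder on $\Re^n$ | $p_B=\gamma+\nu$ | $\alpha>1/3$ |
| C | $F$ given by (2), each $f_i$ convex on the whole space with locally $\alpha$-Hölder Hessian | $p_C=2\gamma$ | $\alpha>1/3$ |

Under Tseng's hypotheses on the iterates, we prove $\mu^{t+1}=O((\mu^t)^p)$ whenever the exponent $p$ of the class exceeds 1 (Prop. 1). For each class and each $\alpha<1$, we construct a problem and a starting point that satisfy the same hypotheses and give $\mu^{t+1}\ge c(\mu^t)^{\max\{1,p\}}$ for all $t$, with $c>0$ (Props. 2 and 3). In particular, the method can converge only linearly when minimizing a convex $C^{2,1/3}$ function over $\Re^2_+$, despite a global error bound and a strictly complementary limit.

The closest result we know for Hölder Jacobians is due to Lee and Wright [4, Thm. 2.3] and concerns regularized Newton methods. Under a Lipschitz error bound and with regularization proportional to the residual, it gives order $\alpha(1+\alpha)$. This is the amount of regularization that a barrier supplies, and a direct adaptation of Tseng's proof gives the same exponent. We show that this exponent is optimal for Tseng's method in class A, and that it is not optimal in classes B and C. Lee and Wright obtain superlinear convergence for every $\alpha$ by regularizing more strongly, so our lower bounds concern the interior-point step and not all Newton-type methods.

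Several ideas are borrowed. Rebjock and Boumal [9] show that a pure Newton step can jump along a set of minimizers, and our examples exploit such a jump. Building a function along the iterates is familiar from worst-case complexity theory [2]. Other pathologies of convex central paths appear in [3].

Sec. 2 states the method and Sec. 3 proves the upper bounds. Secs. 4 and 5 contain the examples, and Sec. 6 discusses extensions.

Norms are Euclidean, $e$ is the vector of ones, $\mathrm{Id}$ is the identity, and $X,Y$ are the diagonal matrices formed from $x,y$. Subscripts $I,J$ select subvectors and submatrices. We write $a\asymp b$ if $a=O(b)$ and $b=O(a)$. A possibly nonsymmetric matrix $M$ is positive semidefinite if $d^TMd\ge0$ for all $d$. For such $M$, the equality $d^TMd=0$ implies $M^Td=-Md$. In particular, $M$ and $M^T$ have the same kernel.

## 2 The Predictor-Corrector Method

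Fix $\beta_1>1$ and $\beta_2>0$, and define

$$\mathcal N_\beta=\{(x,y,\mu)\in\Re^{2n+1}_{++}:\ \mu/\beta\le x_iy_i\le\beta\mu\ \ \forall i,\ \ \|F(x)-y\|\le\beta_2\mu\}.$$

Let $m(x,y)$ be the least $\mu$ with $(x,y,\mu)\in\mathcal N_{\beta_1}$, or $\infty$ if there is none. With $D=X^{-1}Y$, the Newton direction $(u,v)$ for the equations $Xy=\bar\mu e$, $F(x)=y$ is given by

$$(F'(x)+D)u=\bar\mu X^{-1}e-F(x),\qquad y+v=F(x)+F'(x)u=\bar\mu X^{-1}e-Du.\tag{4}$$

The *predictor* direction has $\bar\mu=0$. It satisfies

$$(x_i+\theta u_i)(y_i+\theta v_i)=(1-\theta)x_iy_i+\theta^2u_iv_i.\tag{5}$$

**Algorithm 1** (Tseng [10]). *Given $(x^t,y^t,\mu^t)\in\mathcal N_{\beta^t}$ with $\beta^t\le\beta_1$, compute the predictor direction $(u^t,v^t)$. Let $(\hat x^t,\hat y^t)$ minimize $m$ over the points $(x^t+\theta u^t,y^t+\theta v^t)$, $0\le\theta\le1$, and let $\hat\mu^t$ be the minimum value. Then apply a corrector that returns $(x^{t+1},y^{t+1},\mu^{t+1})\in\mathcal N_{\beta^{t+1}}$ with $\beta^{t+1}\le\beta_1$ and $\mu^{t+1}\le\hat\mu^t$.*

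**Note 1.** We call a run *regular* if it satisfies the hypotheses of [10, Prop. 1]: the iterates are bounded, $\mu^t\to0$, $\liminf(x^t+y^t)>0$, and $\liminf\beta_1/\beta^t>1$.

**Note 2.** The upper bounds hold for every corrector. The examples use two particular ones.

- The *Newton corrector* [10, (14)] computes $(\hat u,\hat v)$ from (4) at $(\hat x^t,\hat y^t)$ with $\bar\mu=\hat\mu^t$. It backtracks from $\theta=1$ until $(\hat x^t+\theta\hat u,\hat y^t+\theta\hat v,(1-\sigma\theta)\hat\mu^t)\in\mathcal N_{\hat\beta}$. We assume $0<\sigma<1$ and $1/(1-\sigma)<\hat\beta<\beta_1$, so that a full step that centers perfectly is accepted.
- *Exact centering* sets $\mu^{t+1}=\hat\mu^t$ and returns the positive solution of $Xy=\mu^{t+1}e$, $F(x)=y$. By monotonicity there is at most one such solution.

## 3 Superlinear convergence analysis

Let $F$ be in class A, which contains the other two classes. Fix a solution $(\bar x,\bar y)$ with $\bar x+\bar y>0$, and put

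$$I=\{i:\bar x_i>0\},\qquad J=\{i:\bar y_i>0\},\qquad L=\{d:\ d_J=0,\ F'(\bar x)_{II}d_I=0\}.$$

Let $P$ be the orthogonal projector onto $L$, and let $Q=\mathrm{Id}-P$. The first lemma is the monotone case of a known principle: an error bound forces the solution set to be a manifold [1, 9].

**Lemma 1** *The set $X^*$ is contained in $\bar x+L$ and coincides with it near $\bar x$.*

**Proof.** The set $X^*$ is convex, and near $\bar x$ it is described by $x_J=0$, $F_I(x)=0$. Differentiating along segments from $\bar x$ gives $X^*\subset\bar x+L$. For $d\in L$, (3) gives $\operatorname{dist}(\bar x+\tau d,X^*)=o(\tau)$ as $\tau\downarrow0$.

If $\bar x$ were not interior to $X^*$ relative to $\bar x+L$, some unit $d\in L$ would satisfy $d^T(x-\bar x)\le0$ on $X^*$. Then $\operatorname{dist}(\bar x+\tau d,X^*)\ge\tau$, a contradiction. ∎

The next lemma is the source of the improvement from $\alpha$ to $\gamma$.

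**Lemma 2** *Let $G$ be monotone, with $\alpha$-Hölder Jacobian, on an open ball centered at $\bar x$. Let $V$ be the intersection of this ball with $\bar x+L$, and assume $PG=0$ on $V$. Then $G$ is affine on $V$ and, for $x$ near $\bar x$,*

$$\|P(G'(x)-G'(\bar x))\|=O(\|Q(x-\bar x)\|^\gamma).$$

**Proof.** We first use Minty's argument. Take $x^1,x^2\in V$ and $\lambda\in[0,1]$, and put $\tilde x=\lambda x^1+(1-\lambda)x^2$ and $\tilde y=\lambda G(x^1)+(1-\lambda)G(x^2)$. Since $(G(x^1)-G(x^2))^T(x^1-x^2)=0$,

$$(G(x)-\tilde y)^T(x-\tilde x)=\lambda(G(x)-G(x^1))^T(x-x^1)+(1-\lambda)(G(x)-G(x^2))^T(x-x^2)\ge0$$

on the ball. Letting $x$ approach $\tilde x$ from every direction gives $G(\tilde x)=\tilde y$.

Let $M=G'(\bar x)$. For $d\in L$ we have $d^TMd=0$, so $M^Td=-Md$. Given $x$ near $\bar x$, put $a=Q(x-\bar x)$ and $x^*=x-a\in V$. For all $d\in L$ of a fixed small length, monotonicity between $x$ and $x^*+d$ gives

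$$0\le(G(x)-G(x^*)-Md)^T(a-d)=(G(x)-G(x^*))^Ta-d^T(G(x)-G(x^*)-Ma).$$

The first term on the right is $O(\|a\|^2)$. Hence

$$\Phi(x):=P(G(x)-G(\bar x)-M(x-\bar x))=P(G(x)-G(x^*)-Ma)=O(\|a\|^2).$$

If $a=0$, this bound at nearby points gives $\Phi'(x)=0$. Otherwise, as in Landau's inequality, compare $\Phi'(x)$ with difference quotients of step $h=\|a\|^{2/(1+\alpha)}\le\|a\|$. This gives $\|\Phi'(x)\|=O(\|a\|^2/h+h^\alpha)=O(\|a\|^\gamma)$. ∎

Now fix $\beta<\beta_1$, and let $(x,y,\mu)\in\mathcal N_\beta$ tend to $(\bar x,\bar y,0)$. Then $D_{ii}\asymp\mu$ for $i\in I$ and $D_{ii}\asymp1/\mu$ for $i\in J$. Put $x^*=\bar x+P(x-\bar x)$ and $y^*=F(x^*)$. By Lemma 1 and (3), $(x^*,y^*)$ is a solution within $O(\mu)$ of $(x,y)$. With $(u,v)$ the predictor direction, define

$$A=F'(x),\qquad A_*=F'(x^*),\qquad d=x+u-x^*,\qquad R=F(x^*)-F(x)+A(x-x^*),$$

$$\Delta=(A-A_*)Pd,\qquad T(\theta)=F(x^*+\theta Pd)-F(x^*)-\theta A_*Pd.$$

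We have $A-A_*=O(\mu^\alpha)$ and $R=O(\mu^{1+\alpha})$. Since $F_I$ vanishes on $\bar x+L$ near $\bar x$,

$$(A_*Pd)_I=0,\qquad A_*^TPd=-A_*Pd.\tag{6}$$

Let $\Pi$ be the orthogonal projector onto $\{a:a_J=0\}\cap L^\perp$. Because $F'(\bar x)_{II}$ and its transpose have the same kernel, $\Pi A\Pi$ and $\Pi A^T\Pi$ have bounded inverses on the range of $\Pi$ for $x$ near $\bar x$.

The following refines [10, Lemma 1]. Only the component $PR$ of the linearization error is magnified by $1/\mu$.

**Lemma 3** *Let $g\in\{\alpha,\gamma\}$ and assume $PR=O(\mu^{1+g})$, which always holds for $g=\alpha$. Then*

$$d=O(\mu^g),\quad d_J=O(\mu^{1+g}),\quad d^TAd=O(\mu^{1+2g}),\quad (Ad)_I=O(\mu^{1+\alpha}),\quad Qd=O(\mu^{1+\alpha}+\|\Delta\|).$$

**Proof.** By (4),

$$(A+D)d=R+s,\qquad s=D(x-x^*)-y^*,\tag{7}$$

where $s_I=O(\mu^2)$ and $s_J=y_J-y^*_J=O(\mu)$. Applying $\Pi$ and using (6) gives

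$$\|\Pi d\|=O(\mu^{1+\alpha}+\mu\|d_I\|+\|\Delta\|+\|d_J\|).\tag{8}$$

Multiply (7) by $d^T$. Using (8), $\Delta=O(\mu^\alpha\|d_I\|)$ and $g\le\min\{1,2\alpha\}$, we obtain

$$\begin{aligned}d^TAd+\mu\|d_I\|^2+\|d_J\|^2/\mu&=O(\mu^{1+g}\|d_I\|+\mu^{1+\alpha}\|\Pi d\|+\mu\|d_J\|)\\&=O(\mu^{1+g}\|d_I\|+\mu\|d_J\|+\mu^{2+2\alpha}).\end{aligned}$$

Since $2g\le1+\alpha$, Young's inequality shows that the left side is $O(\mu^{1+2g})$. This proves the first three estimates. The last two follow from (7) and (8). ∎

**Lemma 4** *Assume $1<p\le1+\alpha$ and $\|\Delta\|+\max_{0\le\theta\le1}\|T(\theta)\|=O(\mu^p)$. Then $m(x+\theta u,y+\theta v)=O(\mu^p)$ for some $\theta\in[0,1]$.*

**Proof.** Lemma 3 gives $Qd=O(\mu^p)$, $u_I=O(\mu^\alpha)$ and $u_J=O(\mu)$. By (4), $v_I=O(\mu)$ and $v_J=-D_{JJ}d_J=O(\mu^\alpha)$. So $u_iv_i=O(\mu^p)$ for all $i$.

Fix $\lambda\in(1,\beta_1/\beta)$. For a large constant $K$, put $1-\theta=K\mu^{p-1}$ and $\mu^+=\lambda K\mu^p$. Below, $C$ does not depend on $K$.

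The products (5) lie between $(K/\beta-C)\mu^p$ and $(K\beta+C)\mu^p$, hence in $[\mu^+/\beta_1,\beta_1\mu^+]$ if $K$ is large. One factor of each product has a positive limit, so both factors are positive.

Next,

$$x+\theta u=(x^*+\theta Pd)+[\theta Qd+(1-\theta)(x-x^*)],\qquad y+\theta v=(1-\theta)y+\theta(y^*-R+Ad).$$

For fixed $K$ the bracket is $O(\mu^p)$. Expanding $F$ about $x^*+\theta Pd$ gives

$$F(x+\theta u)-(y+\theta v)=(1-\theta)\big(y^*+A_*(x-x^*)-y\big)+\theta\big(R-(A-A_*)d\big)+T(\theta)+o(\mu^p).$$

Since $y^*+A_*(x-x^*)=F(x)+o(\mu)$, the norm of this vector is at most $(\beta_2K+C+o(1))\mu^p$. For large $K$ and small $\mu$ this is at most $\beta_2\mu^+$. ∎

**Proposition 1** *Let $F$ belong to class A, B or C, and assume that the corresponding exponent $p$ exceeds 1. Then every regular run of Algorithm 1 satisfies $\mu^{t+1}=O((\mu^t)^p)$.*

**Proof.** By compactness, it suffices to consider a subsequence converging to a strictly complementary solution $(\bar x,\bar y)$. All three exponents are at most $1+\alpha$, so we only need the bounds on $\Delta$ and $T$ required by Lemma 4.

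*Class A.* Lemma 3 with $g=\alpha$ gives $\Delta=O(\mu^{2\alpha})$ and $T=O(\mu^{\alpha(1+\alpha)})$.

*Class B.* Lemma 2 with $G=F$, applied along the segment $[x^*,x]$, gives

$$T=0,\qquad P(A-A_*)=O(\mu^\gamma),\qquad PR=O(\mu^{1+\gamma}).$$

So Lemma 3 holds with $g=\gamma$, and $\Delta=O(\mu^{\gamma+\alpha})$. It remains to show $\Delta=O(\mu^{\gamma+1/2})$. Note that $\gamma+1/2\le2\gamma\le1+\alpha$, because $\alpha>1/3$.

The matrix $S=A+A^T$ is bounded and positive semidefinite, so $\|Sd\|=O((d^TAd)^{1/2})=O(\mu^{\gamma+1/2})$. Hence

$$\Pi A^Td=\Pi Sd-\Pi Ad=O(\mu^{\gamma+1/2}).$$

By (6), $\Pi A^TPd=\Pi(A-A_*)^TPd=O(\mu^{2\gamma})$. Together with $d_J=O(\mu^{1+\gamma})$ and the invertibility of $\Pi A^T\Pi$, this gives $Qd=O(\mu^{\gamma+1/2})$. Using (6) again,

$$\Delta=Sd-SQd-(A-A_*)^TPd=O(\mu^{\gamma+1/2}).$$

*Class C.* Write $F=G+E$, where $E$ collects all terms of (2) involving a constraint $f_i$ with $\bar\pi_i=0$. The other multipliers are positive near $\bar x$, so $G$ is monotone on a ball around $\bar x$. On $\bar x+L$ we have $E_I=0$, so Lemma 2 applies to $G$.

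Let $\Sigma$ be the diagonal matrix that changes the sign of $\pi$. Then $F'^T=\Sigma F'\Sigma$ and $G'^T=\Sigma G'\Sigma$. The first identity and the equality of kernels give $\Sigma L=L$, so $\Sigma$ commutes with $P$. The second then gives

$$\|(G'(x)-G'(x^*))P\|=\|P(G'(x)-G'(x^*))\|=O(\mu^\gamma).$$

The multipliers occurring in $E$ are $O(\mu)$ at $x$ and vanish on $\bar x+L$. Hence $(E'(x)-E'(x^*))P=O(\mu)$, and $E$ is $C^2$ on $\bar x+L$. The contribution of $E$ to $R$ consists of $\sum_{\bar\pi_i=0}\pi_i\nabla^2f_i(\xi)(\xi-\xi^*)$ and Taylor remainders of the $f_i$, so it is $O(\mu^2)$.

Thus $PR=O(\mu^{1+\gamma})$, and Lemma 3 gives $d=O(\mu^\gamma)$. It follows that $\Delta=O(\mu^{2\gamma})$. Since $G$ is affine on $\bar x+L$ near $\bar x$, also $T=O(\|d\|^2)=O(\mu^{2\gamma})$. ∎

At an isolated solution we have $L=\{0\}$, so $\Delta=T=0$ and Lemma 4 gives order $1+\alpha$. The smaller orders in the next two sections are thus caused by nonisolatedness.

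## 4 Lower bounds for classes B and C

In this section $1/3\le\alpha<1$, so $1/2\le\nu\le\gamma<1$. We use coordinates $(w,z)$ defined by

$$x=(1+z+w,\ 1+z-w).$$

Directions, values of $F$ and vectors $y$ are described by the components $a_w=(a_1-a_2)/2$ and $a_z=(a_1+a_2)/2$, and Jacobians are written accordingly. This change of variables is a similarity, so it preserves monotonicity and the property of being a gradient. The solution set will be the segment $z=0$, $|w|\le1$.

We start from a fixed convex function and alter its Hessian near each iterate. Choose an even $C^\infty$ function $\chi:\Re\to[0,1]$ that equals 1 on $[-1/2,1/2]$ and vanishes outside $(-1,1)$. Choose a convex $C^\infty$ function $\phi$ on $[0,\infty)$ with $\phi=0$ on $[0,2]$ and $\phi''=6$ on $[5/2,\infty)$. Put

$$\rho=(w^2+|z|^{2\gamma})^{1/2},\qquad N=z^2(w^2+\rho),$$

$$f^0=z^2/2+\varepsilon\,\chi(\|(w,z)\|/6)\,N+\phi(\|(w,z)\|).$$

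By the chain rule, $\partial_w^i\partial_z^j\rho=O(|z|^{\gamma(1-i)-j})$ for $1\le i+j\le3$ and $z\neq0$. So on bounded sets

$$N_w=O(z^2),\qquad N_z=O(|z|\rho),\qquad N_{wz}=O(|z|),$$

$$N_{ww}=2z^2+|z|^{2+2\gamma}/\rho^3,\qquad N_{zz}=2(w^2+\rho)+O(|z|^\gamma),$$

and all third derivatives of $N$ are $O(|z|^{\gamma-1})$. Thus $N$ is $C^2$ and its Hessian is locally $\gamma$-Hölder. To see the latter, join two points at distance $h$ by a path that first moves $O(h)$ in the $z$-direction into $|z|\ge h$, and integrate the third derivatives.

The last term of $f^0$ is convex, with Hessian at least $\mathrm{Id}$ where $\|(w,z)\|\ge3$. Since $N_{wz}^2=O(N_{ww})$, we can fix $\varepsilon>0$ so small that $f^0$ is convex and

$$\nabla^2f^0\succeq\operatorname{diag}(\varepsilon N_{ww}/2,\ 1/2)\quad\text{for }\|(w,z)\|\le3.\tag{9}$$

We also require both partial derivatives of the middle term of $f^0$ to be at most $|z|/8$ in absolute value.

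Let $F^0=(f^0_w,f^0_z)$. Its Jacobian is bounded and $\alpha$-Hölder on $\Re^2$. For small $\delta$, at points with $w=O(\delta^\gamma)$ and $z=O(\delta)$,

$$F^0=\begin{bmatrix}O(\delta^2)\\ z+O(\delta^{1+\gamma})\end{bmatrix},\qquad (F^0)'=\begin{bmatrix}O(\delta^{2-\gamma})&O(\delta)\\O(\delta)&1+O(\delta^\gamma)\end{bmatrix}.\tag{10}$$

The next lemma shows that the bound of Lemma 2 can be attained at a prescribed point.

**Lemma 5** *There is $\eta_0\in(0,1)$ with the following property. Fix $\eta\in(0,\eta_0]$, $\omega\in(0,1]$ and $\iota\in\{0,1\}$. For every triple $(\bar w,\delta,b)$ with $\delta>0$ sufficiently small, $|\bar w|\le\delta^\gamma$ and $0\le b\le\eta\delta^\gamma$, there is a $C^\infty$ mapping $B$ vanishing outside the box*

$$\Omega=\{|w-\bar w|\le\omega\delta^\gamma,\ |z-\delta|\le\delta/2\}$$

*such that:*

*(a) $B(\bar w,\delta)=0$ and $B'(\bar w,\delta)=\begin{bmatrix}\delta&b\\c&0\end{bmatrix}$, where $c=b+\iota\eta\delta^\nu$.*

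*(b) $F^0+B$ is monotone, and $B$ is a gradient if $\iota=0$.*

*(c) Uniformly in the triple, $B=O(\delta^{3/2})$, $B'=O(\delta^{1/2})$, and the $\alpha$-Hölder constant of $B'$ is bounded.*

**Proof.** Choose smooth convex functions $\Lambda_1,\Lambda_2$ that vanish at 0 together with their first derivatives, as follows. Let $\Lambda_1''(s)=\chi(s/2)$. Let $\Lambda_2''$ have compact support, vanish near 0, and dominate $|(s\chi(s))''|$. Put

$$\Psi(s,r)=\Lambda_2(s)+s\chi(s)\,r\chi(r).$$

Then $\Psi_{ss}\ge0$, $\Psi=O(|s|)$, and $\Psi=sr$ near the origin. The derivatives of $\Psi$ and $\Lambda_1$ of orders one to three are bounded.

Let $\xi=w-\bar w$ and $\zeta=z-\delta$. With a constant $\kappa_0\le1/4$ chosen below, put

$$h=\kappa_0\delta^{2-\gamma},\qquad k=\kappa_0\delta,\qquad\ell=\omega\delta^\gamma.$$

For small $\delta$ we have $h\le k\le\ell/2$. Define

$$g=\delta k^2\Lambda_1(\xi/k)+bh^2\Psi(\xi/h,\zeta/h),\qquad\psi=\chi(\xi/\ell)\chi(2\zeta/\delta)\,g,$$

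$$B=\nabla\psi+\big(0,\ (c-b)\,\xi\,\chi(\xi/k)\chi(\zeta/k)\big).$$

Property (a) follows by differentiation. On $\Omega$, with $C$ denoting absolute constants,

$$|g|\le C\kappa_0\delta^2\ell,\qquad\|\nabla g\|\le C\kappa_0\delta^2.\tag{11}$$

To prove (b), consider first the square $|\xi|,|\zeta|\le k$, where $\psi=g$. There the $(w,w)$ entry of $B'$ is at least $\delta$, and the other entries are at most $C\eta\delta^{1/2}$ in absolute value. So $B'+\operatorname{diag}(0,1/2)$ is positive semidefinite if $\eta_0$ is small, and (9) applies.

On the rest of $\Omega$, we have $B=\nabla\psi$, and $g$ is a convex function of $\xi$ alone. By (11),

$$\psi_{ww}\ge-C(\kappa_0/\omega)\delta^{2-\gamma},\qquad\psi_{wz}=O(\delta),\qquad\psi_{zz}=O(\delta^\gamma).$$

On $\Omega$ we have $N_{ww}\asymp\delta^{2-\gamma}$. Choose $\kappa_0$ so that $\psi_{ww}\ge-\varepsilon N_{ww}/4$. Since $\delta^2=o(\delta^{2-\gamma})$, (9) shows that $\nabla^2(f^0+\psi)$ is positive semidefinite for small $\delta$.

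For (c), note that $\delta^\gamma\asymp h^\alpha$. By (11) and the product rule, the derivatives of $\psi$ of orders one, two and three are $O(\delta^{1+\gamma})$, $O(h^\alpha)$ and $O(h^{\alpha-1})$. The second term of $B$ and its first two derivatives are $O(\delta^{1+\nu})$, $O(\delta^\nu)$ and $O(\delta^{\nu-1})$. For any $\tau>0$, a function bounded by $C\tau^\alpha$ with Lipschitz constant $C\tau^{\alpha-1}$ has $\alpha$-Hölder constant at most $2C$. Apply this with $\tau=h$ and $\tau=\delta$, using $\nu\ge\alpha$. ∎

**Lemma 6** *For $t\ge0$, let $B_t$ and $\Omega_t$ be given by Lemma 5 for triples $(w_t,z_t,b_t)$, where $z_{t+1}\le z_t/4$ and $z_0$ is sufficiently small. Then $F=F^0+\sum_tB_t$ is monotone on $\Re^2$, and $F'$ is bounded and $\alpha$-Hölder. If $\iota=0$, then $F$ is the gradient of a convex function. Moreover, $X^*=\{z=0,\ |w|\le1\}$, and (3) holds on all of $\Re^2_+$.*

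**Proof.** The series converges in $C^1$, and the boxes are disjoint. So at most two terms contribute to any difference of Jacobians, and the first assertions follow from Lemma 5.

The mapping $F$ vanishes on the stated segment. Let $x\ge0$, and choose $i$ with $x_i=1+z+|w|$. The term $\phi$ contributes a nonnegative amount to $F_i$, and nothing if $z\le0$. The middle term of $f^0$ and the $B_t$ together contribute at most $|z|/2$ in absolute value. Hence $F_i\ge z/2$ if $z\ge0$, and $F_i\le z/2$ if $z\le0$.

In both cases $|\min\{x_i,F_i\}|\ge|z|/2$. The distance from $x$ to the segment is at most $2|z|$. ∎

We now place the boxes along a run. Each predictor step will move a distance of order $\mu^\gamma$ along the solution set, and the entry $c$ of the Jacobian will turn this motion into infeasibility.

**Proposition 2** *Let $1/3\le\alpha<1$, $\beta_1>1$ and $\beta_2>0$, and fix either corrector of Note 2. Let $p=p_B$ or $p=p_C$. There is a monotone $F:\Re^2\to\Re^2$ satisfying (3), with bounded $\alpha$-Hölder Jacobian, and a regular run of Algorithm 1 with*

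$$x^t\to(1,1),\qquad\operatorname{dist}(x^t,X^*)\asymp\mu^t,\qquad\mu^{t+1}\asymp(\mu^t)^p.$$

*For $p=p_C$, the mapping $F$ can be taken to be the gradient of a convex function.*

**Proof.** Take $\iota=1$ for $p_B$ and $\iota=0$ for $p_C$. Fix $p'\in(p,1+\gamma)$ and put

$$q=1-1/\beta_1,\qquad\lambda=\eta/5,\qquad\omega=\lambda/(5\beta_1).$$

We choose $\eta$ small, and then $z_0$ small in terms of $\eta$. We write $a\approx a'$ if these choices make $a/a'$ as close to 1 as we wish, uniformly in $t$. Within the construction, the constants in $O(\cdot)$ and $\asymp$ do not depend on $t$, $\eta$ or $z_0$.

Consider the Newton corrector first. We construct iterates in $\mathcal N_{\hat\beta}$, with $x^t$ having coordinates $(w_t,z_t)$, such that

$$-2\lambda z_t^\gamma\le w_t\le-\lambda z_t^\gamma/2,\qquad\|y^t-z_te\|\le z_t^{p'},\qquad\mu^t\asymp z_t.\tag{12}$$

Start with $w_0=-\lambda z_0^\gamma$, $y^0=z_0e$ and $\mu^0=(1-\sigma)z_0$. Given iterate $t$, write $\delta=z_t$ and $(x,y)=(x^t,y^t)$. In Steps 1–3 we choose $b_t$ and carry out the iteration for $F^0+B_t$. Step 4 shows that the other $B_j$ do not affect it.

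*Step 1: the direction.* For $b\in[0,\eta\delta^\gamma]$, Lemma 5(a), (10) and (12) turn the predictor equation (4) into

$$\begin{aligned}(2+o(1))\delta\,u_w+(b+O(\delta))u_z&=O(\delta^2),\\(c+O(\delta))u_w+(1+o(1))u_z&=-(1+o(1))\delta.\end{aligned}$$

Since $bc\le2\eta^2\delta$, the determinant is $\approx2\delta$. Therefore $u_z\approx-\delta$ and $u_w=\vartheta b+O(\delta)$ with $\vartheta\approx1/2$. Put

$$\mu_*=\sqrt2\,|w_t|\,(2|w_t|+\iota\eta\delta^\nu)/\beta_2\asymp\eta^2\delta^p,\qquad\tau=-(\lambda/q)\mu_*^\gamma.$$

Then $\tau/w_t=O(\eta)$. As $b$ runs over its interval, $u_w$ varies continuously from $O(\delta)$ to a value $\approx5\lambda\delta^\gamma/2$. By (12), we can choose $b=b_t$ so that

$$w_t+u_w=\tau.$$

This fixes $B_t$. We have $u_w\approx|w_t|$ and $b\approx2|w_t|$, so $K:=cu_w\approx\beta_2\mu_*/\sqrt2$.

*Step 2: the line search.* Let $r(\theta)=F^0(x+\theta u)-y-\theta v$. For $\theta\ge1/2$ we have $\theta u_w>\omega\delta^\gamma$. So $x+\theta u\notin\Omega_t$, and $r(\theta)$ is the true residual. By (4),

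$$r'(\theta)=\big((F^0)'(x+\theta u)-(F^0)'(x)\big)u-B_t'(x)u-r(0).$$

The first term is $O(\delta^{1+\gamma})$ by (10). The vector $B_t'(x)u$ has $w$-component $\delta u_w+bu_z=O(\delta^{1+\gamma})$ and $z$-component $K$. Also $r(0)=O(\delta^{p'})$. In the original coordinates, therefore,

$$r'(\theta)=-Ke+O(\delta^{p'}),\qquad r(\theta)=-\theta Ke+O(\delta^{p'}).$$

Since $\delta^{p'}=o(K)$, the function $m_2(\theta)=\|r(\theta)\|/\beta_2$ is strictly increasing on $[1/2,1]$, where it is $\approx\sqrt2\,\theta K/\beta_2$.

Let $m_1(\theta)$ be the larger of the two products (5), divided by $\beta_1$. We have $x_iy_i\approx\delta$ and $u_iv_i=O(\delta^{1+\gamma})=o(K)$. So $m_1$ is strictly decreasing on $[0,1]$, with $m_1(1/2)>m_2(1/2)$ and $m_1(1)<m_2(1)$. The two functions cross at a unique $\hat\theta\in(1/2,1)$. Let $\hat\mu$ be their common value.

At $\hat\theta$ both products are $\approx\beta_1\hat\mu$, so the corresponding triple $(\hat x,\hat y,\hat\mu)$ lies in $\mathcal N_{\beta_1}$. Along the segment, $m\ge m_1$ everywhere and $m\ge m_2$ for $\theta\ge1/2$. Hence $\hat\theta$ is the unique minimizer of $m$, and

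$$1-\hat\theta=O(\hat\mu/\delta)=O(\eta^2),\qquad\hat\mu\approx\sqrt2K/\beta_2\asymp\eta^2\delta^p.\tag{13}$$

Let $(\hat w,\hat z)$ be the coordinates of $\hat x$. From $F^0(\hat x)=\hat y+r(\hat\theta)$ and (10) we get $\hat z=O(\hat\mu)$. Since $u_z\approx-\delta$, every point of the segment with $z\le2\hat\mu$ also has $1-\theta=O(\hat\mu/\delta)$. For all such $\theta$,

$$w-\tau=-(1-\theta)u_w=O\big(|\tau|(\hat\mu/\delta)^{1-\gamma}\big).$$

Thus

$$w\approx-(\lambda/q)\hat\mu^\gamma\quad\text{at }\hat x\text{ and at all points of the segment with }z\le2\hat\mu.\tag{14}$$

*Step 3: the corrector.* Estimate (10) holds at $\hat x$ with $\hat\mu$ in place of $\delta$, and $\hat y_i/\hat x_i\approx\beta_1\hat\mu$. The vector $\hat X^{-1}e$ has components $(-\hat w,\,1+\hat z)/(\hat x_1\hat x_2)$, where $\hat x_1\hat x_2=1+O(\hat\mu)$. So, for some $a\approx\beta_1\hat\mu$, (4) reads

$$\begin{aligned}a\,\hat u_w+O(\hat\mu)\hat u_z&=-\hat\mu\hat w+O(\hat\mu^2),\\O(\hat\mu)\hat u_w+(1+O(\hat\mu^\gamma))\hat u_z&=\hat\mu-\hat z+O(\hat\mu^{1+\gamma}).\end{aligned}$$

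Hence $\hat u_w\approx-\hat w/\beta_1$, and the full step gives

$$z_{t+1}=\hat\mu+O(\hat\mu^{1+\gamma}),\qquad w_{t+1}\approx q\hat w\approx-\lambda z_{t+1}^\gamma.\tag{15}$$

By (13), $z_{t+1}\le z_t/4$, so $x^{t+1}\notin\Omega_t$. By (10), both $F^0(x^{t+1})$ and $y^{t+1}=F^0(\hat x)+(F^0)'(\hat x)\hat u$ equal $z_{t+1}e+O(\hat\mu^{1+\gamma})$. The new products are therefore $\approx\hat\mu$, and the new residual is $o(\hat\mu)$. Because $(1-\sigma)\hat\beta>1$, the full step is accepted. Thus $\mu^{t+1}=(1-\sigma)\hat\mu$, and (12) holds at $t+1$.

*Step 4: the other boxes.* Let $F=F^0+\sum_jB_j$, as in Lemma 6. The $t$th predictor segment lies in $z\le z_t$, so it misses $\Omega_j$ for $j<t$.

For $j>t$, the box $\Omega_j$ lies in $z\le2\hat\mu^t$. On it, (15) gives

$$|w|\le|w_j|+\omega z_j^\gamma\approx(\lambda+\omega)z_j^\gamma,\qquad z_j\le z_{t+1}\approx\hat\mu^t.$$

Since $\lambda+\omega<\lambda/q$, (14) shows that the segment misses $\Omega_j$ as well. Finally, $F(x^{t+1})=F^0(x^{t+1})$, because $B_{t+1}$ vanishes at the center of its box.

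So the constructed sequence is a run for $F$. It is regular, and (12), (13) and (15) give the stated rates.

*Exact centering.* Take $w_t=0$, $y^t=F^0(x^t)$ and $b_t=\eta z_t^\gamma$, where $z_t$ solves $(1+z)f^0_z(0,z)=\mu^t$. This point is exactly centered, $z_t\approx\mu^t$, and $\|y^t-z_te\|\le z_t^{p'}$.

The linear system in Step 1 gives $u_w\approx\eta\delta^\gamma/2$ and $K\asymp\eta^2\delta^p$. The derivation of (13) is unchanged, and we set $\mu^{t+1}=\hat\mu$. All later boxes lie in $\{|w|\le\omega\delta^\gamma,\ z\le2\hat\mu\}$. The segment misses this set, since it has $z\ge\delta/3$ for $\theta\le1/2$ and $w>\omega\delta^\gamma$ for $\theta\ge1/2$. The conclusion follows as before. ∎

For $\alpha=1/3$ we have $p_C=1$, and the convergence is only linear. A bounded $1/3$-Hölder Jacobian is $\alpha$-Hölder for every smaller $\alpha$. This example therefore settles classes B and C for all $\alpha\le1/3$.

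## 5 Lower bound for class A

If $F$ is monotone only on the orthant, it need not be affine along $X^*$, and Lemma 2 is unavailable. We show that the exponent $\alpha(1+\alpha)$ is then optimal.

**Proposition 3** *Let $0<\alpha<1$, $\beta_1>1$ and $\beta_2>0$. There is a monotone $F:\Re^3_+\to\Re^3$ satisfying (3), with bounded $\alpha$-Hölder Jacobian, and a regular run of Algorithm 1 with exact centering such that, for some $c>0$,*

$$\mu^{t+1}\ge c\,(\mu^t)^{\max\{1,\alpha(1+\alpha)\}}\quad\text{for all }t.$$

**Proof.** Write $x=(1+z+w,\,1+z-w,\,s)$. If $\Gamma(w,s)$ is convex in $w$ and concave in $s$ on the half-plane $s\ge0$, then

$$F=(z+\Gamma_w,\ z-\Gamma_w,\ 1-2\Gamma_s)\tag{16}$$

is monotone. Indeed, $u^TF'u=2(u_z^2+\Gamma_{ww}u_w^2-\Gamma_{ss}u_3^2)$.

*The mapping.* Let $G(w,s)=s\,(|w|-s)^4|w|^{\alpha-3}$ for $|w|>s$, and $G=0$ for $|w|\le s$. This function is homogeneous of degree $2+\alpha$ and is $C^3$ on the half-plane minus the origin. So its Hessian is $\alpha$-Hölder.

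For $|w|>s>0$, put $a=3-\alpha$ and $\xi=1-s/|w|$. Then

$$G_{ww}=s\,(|w|-s)^2|w|^{-a}\big(12-8a\xi+a(a+1)\xi^2\big)>0,$$

because the last factor decreases on $0\le\xi\le1$ to the value $\alpha(1+\alpha)$. With $\chi,\phi$ as in Sec. 4 and $\varepsilon>0$ small, the function

$$\Gamma^0=\varepsilon\chi(w/6)\chi(s/6)G-s^2/2+\phi(|w|)$$

is convex in $w$ and satisfies $\Gamma^0_{ss}\le-1/2$.

Fix $\omega\in(0,1/2)$ with $(1+\omega)/(1-\omega)<\beta_1$. For small $\delta>0$ let

$$\psi_\delta=\eta\delta^\alpha\,w\,(s-\delta)\,\chi\Big(\frac w{4\delta}\Big)\chi\Big(\frac{s-\delta}{\omega\delta}\Big).$$

Its derivatives of order $k\le3$ are $O(\eta\delta^{2+\alpha-k})$. Its second $w$-derivative vanishes unless $2\delta\le|w|\le4\delta$ and $|s-\delta|\le\omega\delta$, and there $G_{ww}\asymp\delta^\alpha$. We can therefore fix $\eta>0$ so that $\Gamma^0+\psi_\delta$ is convex-concave for all small $\delta$.

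Suppose $\mu^0$ is small and $\mu^{t+1}\le\mu^t/\beta_1$. Define $\delta_t>0$ by $\delta_t(1+2\delta_t)=\mu^t$. The strips $|s-\delta_t|\le\omega\delta_t$ are then disjoint. Thus (16) with $\Gamma=\Gamma^0+\sum_t\psi_{\delta_t}$ is monotone and has a bounded $\alpha$-Hölder Jacobian.

For small $\varepsilon$ and $\mu^0$ we have $F_3>s$, and $\Gamma_w$ differs from the derivative of $\phi(|w|)$ by at most $s$. The argument of Lemma 6 gives

$$\|\min\{x,F(x)\}\|\ge\max\{s,\ |z|-s\}\quad\text{on }\Re^3_+.$$

Hence $X^*=\{z=s=0,\ |w|\le1\}$, and (3) holds with $\kappa=5$.

*One iteration.* Write $\mu=\mu^t$, $\delta=\delta_t$ and $b=\eta\delta^\alpha$. The exactly centered point has $w=0$, $z(1+z)=\mu$ and $s=\delta$. With $d=z/(1+z)=(1+o(1))\delta$, the predictor equation is

$$du_w+bu_3=0,\qquad(1+d)u_z=-z,\qquad-2bu_w+(4+1/\delta)u_3=-(1+2\delta).$$

So $-\delta<u_3=-(1+o(1))\delta$ and $u_w=(1+o(1))b$.

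The predictor segment lies in $0<s\le\delta$. It stays in the $t$th strip for $\theta\le\omega/2$, and it has $w>4\delta$ for $\theta\ge\omega/2$. So it meets the support of no other $\psi_{\delta_j}$, and for $\theta\ge1/2$ it is also outside the support of $\psi_\delta$.

For $\theta\le1/2$, the first product in (5) is at least $\mu/3$, because $u_1v_1=O(\mu^{1+\alpha})$. Thus $m\ge\mu/(3\beta_1)$.

For $\theta\ge1/2$, the third component of the residual is

$$F_3(x+\theta u)-y_3-\theta v_3=-2\varepsilon G_s(\theta u_w,\ \delta+\theta u_3)+2\theta bu_w.$$

Here $G_s(w,s)=|w|^{1+\alpha}(1+O(s/|w|))$, while $\delta/b\to0$ and $b^2=o(b^{1+\alpha})$. Hence

$$m\ge\varepsilon(b/2)^{1+\alpha}/\beta_2\asymp\mu^{\alpha(1+\alpha)}.$$

Since $m=\mu/\beta_1$ at $\theta=0$, the minimum of $m$ is attained by compactness and satisfies

$$c\,\mu^{\max\{1,\alpha(1+\alpha)\}}\le\hat\mu\le\mu/\beta_1.$$

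The value $\hat\mu$ depends only on $\mu$ and $\Gamma^0+\psi_\delta$. So $\mu^{t+1}=\hat\mu^t$ recursively defines a sequence of the kind assumed above. The corresponding centered points form a run for the resulting $F$. They converge to $x=(1,1,0)$, $y=(0,0,1)$, so the run is regular. ∎

## 6 Conclusion and Extensions

Props. 1–3 determine how far the Lipschitz assumption in [10, Prop. 1] can be weakened on the Hölder scale, and what order remains.

The upper bounds also apply to the regularized Newton step $(F'(x)+c\|F(x)\|\mathrm{Id})u=-F(x)$, $c>0$. Suppose $F$ is monotone on $\Re^n$, $F'$ is locally $\alpha$-Hölder with $\alpha>1/3$, and $\operatorname{dist}(x,F^{-1}(0))=O(\|F(x)\|)$ near a zero. The proofs of Lemmas 1–3 and the bounds on $\Delta$ hold with $J=\emptyset$, $\mu=\|F(x)\|$ and $D=c\mu\,\mathrm{Id}$. Near that zero they give

$$\operatorname{dist}(x+u,F^{-1}(0))=\|Qd\|=O(\|F(x)\|^{p_B}),$$

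with $p_C$ in place of $p_B$ when $F$ is a gradient. For exact steps on monotone equations, this improves the exponent $\alpha(1+\alpha)$ of [4, Thm. 2.3].

Our lower bounds concern particular starting points, and we do not know the order for generic ones. Prop. 3 is proved only for exact centering. It remains open whether the Newton corrector does better in class A.
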